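# Spectral truncation versus discretization for kernel-based interpolation on spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** — A Gaussian process can be conditioned on a boundary through $N$ spectral coefficients or through $N$ point values. We compare the two integrated errors for isotropic kernels on spheres, with the points placed optimally. On the circle, the ratio is at most 2. On every sphere of dimension at least two, it is unbounded for the squared exponential kernel. Among regularly decreasing spectra, it is bounded exactly when the sphere is a circle or the decay is polynomial. We also show that, on the circle, equispaced points are the unique optimal design for the squared exponential kernel once $N$ is large.

**Résumé.** — Nous comparons, sur une sphère, la troncature spectrale et la meilleure discrétisation de même taille. Le rapport des erreurs intégrées ne dépasse pas 2 sur le cercle. En dimension supérieure, il n'est pas borné pour le noyau gaussien.

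## Contents

1. Introduction
2. Conditioning on a sphere
3. Translation in frequency
4. The gap in dimension at least two
5. The case of the circle
6. Examples of application

## 1. Introduction

This article concerns the accuracy lost when a continuum of interpolation conditions is replaced by finitely many point conditions. Gauthier and Bay [5] enforce boundary conditions by diagonalizing the covariance operator on the boundary and keeping $N$ terms. The resulting integrated mean square error $\mathrm{Err}^{trc}(N)$ is a lower bound for the error $\mathrm{Err}^{dis}(N)$ of the best $N$-point design. The advantage of the spectral approach is thus measured by

$$\Gamma(N)=\mathrm{Err}^{dis}(N)/\mathrm{Err}^{trc}(N)\geqslant 1 .$$

For the squared exponential kernel on a circle, the computation in [5, Section 7.5.3] gives a ratio of about 1.68. It uses equispaced points, whose optimality is stated there without proof. We ask whether the advantage always stays this modest.

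General results show that points compete with spectral data when more of them are allowed. See [7] for the integrated error and [3] for the worst-case error. With exactly $N$ points, volume sampling gives $\Gamma(N)\leqslant N+1$, and specially constructed matrices show that this factor is sharp [2]. A strict gap for a radial kernel on the cube is obtained in [14, Appendix C.5]. To our knowledge, no unbounded gap had been established for a kernel in common use.

Our main result is Theorem 4.1. Let $N_L$ be the dimension of the polynomials of degree at most $L$ on $\mathbb S^d$. For the squared exponential kernel with any fixed length scale, Theorems 4.1 and 5.2 give

$$\lim_{L\to\infty}\Gamma(N_L)=\begin{cases}2&\text{if } d=1,\\ +\infty&\text{if } d\geqslant 2.\end{cases}\tag{1.1}$$

So the circle is exceptional. On the boundary of a ball in $\mathbb R^3$, no choice of points stays within a constant factor of spectral truncation.

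The closest earlier results come from harmonic analysis. Ortega-Cerdà [11] and Wan [12] proved that balls of dimension at least two have no Riesz basis of exponentials. Huang [8] deduced that spheres have no $L^2$ Marcinkiewicz–Zygmund families of critical size; see [10] for the background. These theorems exclude two-sided bounds that hold for every function in a space. A small integrated error is only a one-sided average bound, carried by a vanishing proportion of the frequencies. We show that even this is impossible. Corollary 6.2 recovers the exactly critical case of Huang's result in a stronger form.

Our proof does not use these theorems. Translates of the spectrum are also used in [12], and eigenvalue counting for concentration operators goes back to Landau [9].

Section 2 fixes the notations. Section 3 studies multiplication by oscillating functions, which preserves vanishing at the design points and translates frequencies. The main theorem is proved in Section 4. Section 5 treats the circle, and Section 6 gives the applications.

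## 2. Conditioning on a sphere

### 2.1. Context and notations

Let $\nu$ be the uniform probability measure on $\mathbb S^d\subset\mathbb R^{d+1}$, and let $L^2$ be the complex space $L^2(\nu)$. We write $E_\ell$ for the projection onto the spherical harmonics of degree $\ell$ and $n_\ell$ for its rank. The space $\Pi_L$ of polynomials of degree at most $L$ has dimension $N_L=n_0+\dots+n_L$. The sequence $n_\ell$ is nondecreasing, with $n_\ell\asymp\ell^{d-1}$ and $n_{\ell+1}/n_\ell=1+O(1/\ell)$.

We consider a kernel $K$ whose integral operator is $\sum_\ell\lambda_\ell E_\ell$, where

$$\lambda_0>\lambda_1>\dots>0,\qquad \sum_\ell n_\ell\lambda_\ell<\infty .$$

Let $\mu_1\geqslant\mu_2\geqslant\cdots$ be these eigenvalues repeated with multiplicity. We define $b_\ell>0$ by

$$\lambda_\ell/\lambda_{\ell+1}=1+1/b_\ell .$$

Thus $b_\ell$ is the local decay length of the spectrum.

### 2.2. The two errors

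A *design* is a set $X\subset \mathbb S^d$ of $N$ distinct points. Its error $\mathrm{Err}(X)$ is the $\nu$-integral of the conditional variance, given the values on $X$, of a centered Gaussian process with covariance $K$. This is the IMSE criterion studied in [6]. We set

$$\mathrm{Err}^{dis}(N)=\inf_{|X|=N}\mathrm{Err}(X),\qquad \mathrm{Err}^{trc}(N)=\sum_{j>N}\mu_j .$$

The following bound is due to Guruswami and Sinop [7]. See [1] for volume sampling in the continuous setting.

**Proposition 2.1.** — *For $0\leqslant k\leqslant N$, we have $\mathrm{Err}^{dis}(N)\leqslant\frac{N+1}{N+1-k}\mathrm{Err}^{trc}(k)$.*

*Proof.* — Let $e_N$ be the elementary symmetric functions of the $\mu_j$, and let $K_X$ be the Gram matrix. The conditional variance at $x$ is $\det K_{X\cup x}/\det K_X$, and $\int\det K_X\,d\nu^N=N!\,e_N$. The mean of $\mathrm{Err}(X)$ under the density proportional to $\det K_X$ is therefore $(N+1)e_{N+1}/e_N$. Every set of $N+1$ indices has at least $N+1-k$ elements larger than $k$, so $(N+1-k)e_{N+1}\leqslant e_N\mathrm{Err}^{trc}(k)$. □

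### 2.3. Conditional covariance operators

We fix $X$ and let the kernel vary. A *weight* is a positive sequence $w$ with $\sum n_\ell/w(\ell)<\infty$. Put $W=\sum w(\ell)E_\ell$. The norm $\|f\|_w=\|W^{1/2}f\|$ defines a reproducing kernel Hilbert space. Let $\mathbf K_w$ be its Gram matrix on $X$, and let $Z_w$ be its subspace of functions vanishing on $X$.

The conditional covariance operator on $L^2$ is

$$C_w=W^{-1/2}Q_wW^{-1/2},$$

where $Q_w$ is the orthogonal projection onto $W^{1/2}Z_w$. In particular $\mathrm{Err}(X)=\operatorname{tr}C_{1/\lambda}$. We have

$$\langle C_wg,g\rangle=\sup\{|\langle f,g\rangle|^2: f\in Z_w,\ \|f\|_w\leqslant1\}.\tag{2.1}$$

For a spherical harmonic $Y$, let $\mathbf y$ be its vector of values on $X$. Then $\mathbf y^*\mathbf K_w^{-1}\mathbf y$ is the squared $w$-norm of the minimal norm interpolator of $Y$. Summing over an orthonormal basis of harmonics of degree $\ell$, we define

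$$t_w(\ell)=\frac1{n_\ell}\sum_Y\langle C_wY,Y\rangle,\qquad r_w(\ell)=\frac1{n_\ell}\sum_Y\mathbf y^*\mathbf K_w^{-1}\mathbf y .$$

If $w\leqslant w'$, then $C_{w'}\leqslant C_w$, $\mathbf K_{w'}\leqslant\mathbf K_w$ and $r_w\leqslant r_{w'}$. If $w\geqslant1$, then $0\leqslant C_w\leqslant I$.

**Proposition 2.2.** — *For every weight $w$,*

$$w(\ell)t_w(\ell)+\frac{r_w(\ell)}{w(\ell)}=1,\qquad\sum_\ell n_\ell\frac{r_w(\ell)}{w(\ell)}=N.\tag{2.2}$$

*If $w\leqslant w'$, then*

$$\log\frac{\det\mathbf K_w}{\det\mathbf K_{w'}}\leqslant\sum_\ell n_\ell\Big(\frac1{w(\ell)}-\frac1{w'(\ell)}\Big)r_{w'}(\ell).\tag{2.3}$$

*Suppose that $w=1$ on a finite set of degrees, with associated projection $E$. If $w'$ is obtained by replacing these values by $1/\varepsilon$, then*

$$\frac{\det\mathbf K_{w'}}{\det\mathbf K_w}=\det\big(\varepsilon I+(1-\varepsilon)EC_wE\big)\big|_{\operatorname{ran}E}.\tag{2.4}$$

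*Proof.* — The projection $I-Q_w$ has rank $N$. Its entries in a basis of harmonics are $(w(\ell)w(\ell'))^{-1/2}\mathbf y^*\mathbf K_w^{-1}\mathbf y'$. This gives (2.2). Since $\mathbf K_w=\sum_\ell w(\ell)^{-1}\sum_Y\mathbf y\mathbf y^*$, the bound (2.3) follows from $\log\det(I+A)\leqslant\operatorname{tr}A$ for $A\geqslant0$. The identity (2.4) follows from $\det(I-AB)=\det(I-BA)$. □

## 3. Translation in frequency

Throughout this section, $d\geqslant2$.

### 3.1. Polynomial multipliers

For a nondecreasing weight $w$ and an integer $k\geqslant0$, put $w^{[k]}(\ell)=w(\max(\ell-k,0))$.

**Lemma 3.1.** — *If $\varphi\in\Pi_k$ and $|\varphi|\leqslant1$ on the sphere, then*

$$\|\varphi f\|_{w^{[k]}}\leqslant\|f\|_w\qquad\text{and}\qquad\varphi\,C_w\,\bar\varphi\leqslant C_{w^{[k]}}.$$

*Proof.* — With distances taken in $L^2$,

$$\|f\|_w^2=w(0)\|f\|^2+\sum_{j\geqslant1}\big(w(j)-w(j-1)\big)\operatorname{dist}(f,\Pi_{j-1})^2 .$$

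The same formula holds for $w^{[k]}$ with $\Pi_{j+k-1}$ in place of $\Pi_{j-1}$. The first claim follows from $\operatorname{dist}(\varphi f,\Pi_{j+k-1})\leqslant\operatorname{dist}(f,\Pi_{j-1})$. The second follows from (2.1), since $\varphi f$ vanishes on $X$ whenever $f$ does. □

**Proposition 3.2.** — *Let $w\geqslant1$ be nondecreasing. For $k\leqslant\ell$,*

$$r_{w^{[k]}}(\ell+k)\leqslant2^d\,r_w(\ell).\tag{3.1}$$

*For $\ell\geqslant1$ and $k\leqslant\ell/2$,*

$$t_{w^{[k]}}(\ell\pm k)\geqslant t_w(\ell)-c_d\sqrt{k/\ell}.\tag{3.2}$$

*Proof.* — Let $(u,v)$ be a uniformly distributed orthonormal pair in $\mathbb R^{d+1}$, and put $\zeta(x)=(u+iv)\cdot x$. Then $|\zeta|\leqslant1$, and $\zeta^\ell$ is a harmonic of degree $\ell$. Under $\nu$, the variable $|\zeta|^2$ has the beta law with parameters $1$ and $(d-1)/2$. Hence $\alpha_\ell=\|\zeta^\ell\|^2$ satisfies

$$\frac{\alpha_\ell}{\alpha_{\ell+1}}=1+\frac{d-1}{2(\ell+1)},\qquad 1\leqslant\frac{\alpha_\ell}{\alpha_{\ell+k}}\leqslant\Big(1+\frac k{\ell+1}\Big)^d .$$

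Put $Y_\ell=\zeta^\ell/\sqrt{\alpha_\ell}$. By Schur's lemma, the mean of $Y_\ell\otimes \overline{Y_\ell}$ is $E_\ell/n_\ell$. So $t_w(\ell)$ and $r_w(\ell)$ can be computed by averaging over $Y_\ell$.

If $g$ interpolates $Y_\ell$ on $X$, then $(\alpha_\ell/\alpha_{\ell+k})^{1/2}\zeta^kg$ interpolates $Y_{\ell+k}$. Lemma 3.1 gives (3.1).

For (3.2), take $\varphi=\zeta^k$ for the sign $+$ and $\varphi=\bar\zeta^k$ for the sign $-$. The function $g=\bar\varphi Y_{\ell\pm k}$ has norm at most 1. Its inner product with $Y_\ell$ is $(\alpha_{\ell+k}/\alpha_\ell)^{1/2}$ or $(\alpha_\ell/\alpha_{\ell-k})^{1/2}$, respectively. Thus $\|g-Y_\ell\|^2=O(k/\ell)$. By Lemma 3.1,

$$\langle C_{w^{[k]}}Y_{\ell\pm k},Y_{\ell\pm k}\rangle\geqslant\langle C_wg,g\rangle\geqslant\langle C_wY_\ell,Y_\ell\rangle-2\|g-Y_\ell\|.$$

It remains to average over $(u,v)$. □

### 3.2. A decoupling property

For $0<\delta\leqslant1/4$ and $k=\lfloor\delta L\rfloor$, we consider the two shells adjacent to degree $L$:

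$$E_-=\sum_{L-k<\ell\leqslant L}E_\ell,\qquad E_+=\sum_{L<\ell\leqslant L+k}E_\ell .\tag{3.3}$$

For $q\in\mathbb R^{d+1}$, let $U_q$ be multiplication by $e^{iLq\cdot x}$. The next statement says that an operator cannot keep the two shells coupled under most frequency translations. It is the step that fails on the circle.

**Proposition 3.3.** — *Let $r>0$. Let $B_L$ be self-adjoint operators on $L^2$, given along a sequence $L\to\infty$, with $\|B_L\|_{HS}^2=O(L^d)$. Then, along a subsequence,*

$$\lim_{\delta\to0}\ \limsup_{L\to\infty}\ \frac1{\delta L^d}\int_{|q|\leqslant r}\|E_+U_qB_LU_q^*E_-\|_{HS}^2\,dq=0 .$$

*Proof.* — Put $h=1/L$, and let $\pi_x$ be the orthogonal projection of $\mathbb R^{d+1}$ onto $x^\perp$. We use three standard facts of semiclassical analysis on compact manifolds; see [13, Chapters 5 and 14] and [4, Appendix E].

- For $\chi\in C_c^\infty(\mathbb R)$, the operator $\chi(-h^2\Delta)$ is pseudodifferential and compactly microlocalized, with principal symbol $\chi(|\xi|^2)$.
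- For a smooth real function $S$, the conjugation $A\mapsto e^{-iS/h}Ae^{iS/h}$ replaces the principal symbol $a(x,\xi)$ by $a(x,\xi+dS(x))$.
- A bounded sequence $u_h$ in $L^2$ has a subsequence and a finite positive measure $\mu$ such that $\langle Au_h,u_h\rangle\to\int a\,d\mu$ for every compactly microlocalized $A$ with principal symbol $a$.

Apply the last fact on $\mathbb S^d\times\mathbb S^d$ to the integral kernels $u_h$ of $h^{d/2}B_L$.

Choose $\chi_\pm\in C_c^\infty(\mathbb R)$ with values in $[0,1]$, such that $\chi_+=1$ near $[1,(1+\delta)^2]$ and $\chi_-=1$ near $[(1-\delta)^2,1]$. Put $A_\pm=U_q^*\chi_\pm(-h^2\Delta)U_q$. For large $L$ we have $E_\pm\leqslant\chi_\pm(-h^2\Delta)$, so

$$h^d\|E_+U_qB_LU_q^*E_-\|_{HS}^2\leqslant h^d\operatorname{tr}(A_+B_LA_-B_L)=\langle(A_+\otimes A_-^{T})u_h,u_h\rangle .$$

The right-hand side is bounded uniformly in $q$. After reversing the sign of the second covector in $\mu$, its limit is

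$$\int\chi_+(|\xi+\pi_xq|^2)\,\chi_-(|\eta+\pi_yq|^2)\,d\mu(x,\xi,y,\eta).$$

Integrate in $q$ and let $\chi_\pm$ decrease to the indicators of the two intervals. The upper limit in $L$ in the statement is then at most $\int\delta^{-1}V_\delta\,d\mu$, where

$$V_\delta=\operatorname{vol}\{|q|\leqslant r:\ 1\leqslant|\xi+\pi_xq|\leqslant1+\delta,\ \ 1-\delta\leqslant|\eta+\pi_yq|\leqslant1\}.$$

Write $q=s\omega-\xi+tx$, where $\omega$ is a unit vector of $x^\perp$ and $s=|\xi+\pi_xq|$. Put $F(\omega,t)=|\eta+\pi_y(\omega-\xi+tx)|$. Then

$$\delta^{-1}V_\delta\leqslant2^{d-1}\operatorname{meas}\{(\omega,t):|t|\leqslant r,\ |F(\omega,t)-1|\leqslant2\delta\}.$$

This bound is uniform in $(x,\xi,y,\eta)$. The function $F^2-1$ is real-analytic on $\mathbb S^{d-1}\times\mathbb R$, which is connected because $d\geqslant2$. There are two cases.

- If $F\not\equiv1$, the set $\{F=1\}$ has measure zero, so $V_\delta/\delta\to0$.
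- If $F\equiv1$, letting $t\to\infty$ gives $\pi_yx=0$, hence $\pi_y=\pi_x$. Then $|\eta-\xi+\omega|=1$ for all $\omega$, so $\eta=\xi$ and $V_\delta=0$.

Dominated convergence concludes the proof. □

## 4. The gap in dimension at least two

### 4.1. Statement

**Theorem 4.1.** — *Let $d\geqslant2$ and $R>0$. There is $\theta>0$, depending only on $d$ and $R$, with the following property. Suppose that*

$$L\geqslant1/\theta,\qquad b_L\leqslant\theta L,\qquad|b_{\ell+1}-b_\ell|\leqslant\theta\quad\text{for all }\ell\geqslant L.\tag{4.1}$$

*Then every design $X\subset\mathbb S^d$ of $N_L$ points satisfies*

$$\mathrm{Err}(X)>R\,\mathrm{Err}^{trc}(N_L).$$

The proof occupies the rest of this section. A design with small error yields a covariance operator whose rank on the two shells (3.3) is essentially the dimension of one shell. Its outer block is almost invertible, its inner block is substantial, and Proposition 3.3 decouples the two blocks. These properties are incompatible.

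### 4.2. A weight adapted to the design

Suppose that the theorem fails for some $R$. Then there is a sequence $\theta\to0$, with spectra, degrees $L$ and designs $X$ satisfying (4.1), such that $\mathrm{Err}(X)\leqslant RT$, where $T=\mathrm{Err}^{trc}(N_L)$. Below, $o(\cdot)$ refers to this sequence with all other parameters fixed. The letter $c$ denotes constants depending only on $d$ and $R$.

We have $\lambda_{\ell+1}=b_\ell(\lambda_\ell-\lambda_{\ell+1})$, and $b_\ell\leqslant\theta\ell$ for $\ell\geqslant L$. Summation by parts gives

$$T\leqslant n_{L+1}b_L\lambda_L+\sum_{\ell>L}(n_{\ell+1}b_\ell-n_\ell b_{\ell-1})\lambda_\ell\leqslant n_{L+1}b_L\lambda_L+c\theta T .$$

So $T\leqslant c\,b_Ln_L\lambda_L$ once $\theta$ is small. Define

$$w(\ell)=\max(1,\lambda_L/\lambda_\ell).$$

Then $\operatorname{tr}C_w\leqslant\mathrm{Err}(X)/\lambda_L\leqslant c\,b_Ln_L$. Since $|X|=N_L$, the identities (2.2) give

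$$\sum_{\ell>L}n_\ell\frac{r_w(\ell)}{w(\ell)}=\sum_{\ell\leqslant L}n_\ell t_w(\ell)\leqslant c\,b_Ln_L=o(L^d).\tag{4.2}$$

We also have $w(L+j)\geqslant\sum_{i<j}1/b_{L+i}\geqslant j/(b_L+\theta j)$. Consequently, if $3\theta\leqslant\varepsilon$,

$$w(L+j)<1/\varepsilon\quad\Longrightarrow\quad j\leqslant\frac{3b_L}{2\varepsilon}\ \text{ and }\ b_{L+j}\geqslant\frac{b_L}2 .\tag{4.3}$$

We write $t_k=t_{w^{[k]}}$ and $C^\delta=C_{w^{[k]}}$ for $k=\lfloor\delta L\rfloor$. The operators $C^\delta$ increase with $\delta$ and satisfy $0\leqslant C^\delta\leqslant I$. For $\delta\leqslant1/4$,

$$\|C^\delta\|_{HS}^2\leqslant\operatorname{tr}C^\delta\leqslant N_{2L}+cT/\lambda_L=O(L^d).\tag{4.4}$$

### 4.3. Two eigenvalue counts

Fix $0<\delta\leqslant1/4$, with $k$ and $E_\pm$ as in (3.3). Put $E=E_-+E_+$ and $m=kn_L\asymp\delta L^d$. Then $\operatorname{rank}E_-\leqslant m\leqslant\operatorname{rank}E_+$, and both ranks equal $m(1+O(\delta))$. Let $\mathfrak n(A,\varepsilon)$ be the number of eigenvalues of $A$ larger than $\varepsilon$.

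**Lemma 4.2.** — *For $0<\varepsilon<1/2$,*

$$\mathfrak n(EC^\delta E,\varepsilon)\leqslant\operatorname{rank}E_++o(m),\tag{4.5}$$

$$\mathfrak n(E_+C^\delta E_+,\varepsilon)\geqslant\operatorname{rank}E_+-\frac{cm}{\log(1/(2\varepsilon))}-o(m).\tag{4.6}$$

*Proof.* — Let $P$ be the projection onto $\Pi_{L+k}$. Since $w^{[k]}=1$ on these degrees, $PC^\delta P=PQ_{w^{[k]}}P$. This operator fixes every element of $\Pi_{L+k}$ that vanishes on $X$. So it has the eigenvalue 1 with multiplicity at least $N_{L+k}-N_L=\operatorname{rank}E_+$. By (2.2), (3.1) and (4.2), its trace is

$$N_{L+k}-N_L+\sum_{\ell>L}n_{\ell+k}\frac{r_{w^{[k]}}(\ell+k)}{w(\ell)}=\operatorname{rank}E_++o(m).$$

The remaining eigenvalues are nonnegative and sum to $o(m)$. Compressing to the range of $E$ gives (4.5).

For (4.6), we translate the weight one degree at a time. Set

$$v_j=\max\big(w^{[k]},\min(1/\varepsilon,w^{[j]})\big),\qquad0\leqslant j\leqslant k .$$

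Then $v_{j+1}\leqslant v_j\leqslant w^{[j]}$ and $v_k=w^{[k]}$. At degree $\ell+j$, the difference $1/v_{j+1}-1/v_j$ vanishes unless $\ell>L$ and $w(\ell-1)<1/\varepsilon$. In that case, by (4.3), it is at most

$$\frac1{w(\ell-1)}-\frac1{w(\ell)}=\frac1{b_{\ell-1}w(\ell)}\leqslant\frac2{b_Lw(\ell)} .$$

Moreover $r_{v_j}(\ell+j)\leqslant r_{w^{[j]}}(\ell+j)\leqslant2^dr_w(\ell)$. Thus (2.3) and (4.2) give $\log(\det\mathbf K_{v_{j+1}}/\det\mathbf K_{v_j})\leqslant cn_L$, with $c$ independent of $\varepsilon$. Summing over $j$,

$$\log(\det\mathbf K_{v_k}/\det\mathbf K_{v_0})\leqslant cm .$$

Let $E'$ project onto the degrees $\ell\in(L,L+k]$ with $w(\ell)\geqslant1/\varepsilon$. By (4.3), $\operatorname{rank}(E_+-E')=o(m)$. On these degrees, $v_k=1$ and $v_0=1/\varepsilon$. Elsewhere, $v_0\geqslant v_k$. By (2.4) and monotonicity of the determinant,

$$-\log\det\big(\varepsilon I+(1-\varepsilon)E'C^\delta E'\big)\big|_{\operatorname{ran}E'}\leqslant cm .$$

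Each eigenvalue of $E'C^\delta E'$ contributes a nonnegative amount to the left-hand side. Each eigenvalue at most $\varepsilon$ contributes at least $\log(1/(2\varepsilon))$. The min-max principle now gives (4.6). □

### 4.4. Stabilization near the cut-off degree

Passing to a subsequence, we may assume that $t(\delta)=\lim t_{\lfloor\delta L\rfloor}(L)$ exists for every rational $\delta\in(0,1/4]$. This function is nondecreasing. Put $t_*=\inf_\delta t(\delta)$.

**Lemma 4.3.** — *We have $t_*>0$. For rational $0<\delta\leqslant\rho\leqslant1/8$, with the shells $E_\pm$ of width $\delta$,*

$$\operatorname{tr}(E_-C^\delta)\geqslant m\big(t_*-c\sqrt\delta-o(1)\big),\tag{4.7}$$

$$\operatorname{tr}(E_\pm C^\rho)\leqslant m\big(t(2\rho)+c\sqrt\delta+o(1)\big).\tag{4.8}$$

*Proof.* — Let $\eta\in(0,\delta)$ be rational. If $0\leqslant L-\ell\leqslant k-\lfloor\eta L\rfloor$, then (3.2) and monotonicity give

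$$t_k(\ell)\geqslant t_{\lfloor\eta L\rfloor}(L)-c\sqrt\delta\geqslant t_*-c\sqrt\delta-o(1).$$

The other degrees of $E_-$ have total dimension at most $(\eta/\delta+o(1))m$. Letting $\eta\to0$ proves (4.7).

If $|\ell-L|\leqslant k$, then (3.2) also gives $t_{\lfloor\rho L\rfloor}(\ell)\leqslant t_{\lfloor2\rho L\rfloor}(L)+c\sqrt\delta$. This proves (4.8).

Finally, (4.6) provides $\varepsilon_0>0$, independent of $\delta$, such that $\operatorname{tr}(E_+C^\delta)\geqslant m(\varepsilon_0/2-o(1))$. Compare this with (4.8) for $\rho=\delta$ and let $\delta\to0$. We obtain $t_*\geqslant\varepsilon_0/2$. □

**Lemma 4.4.** — *Let $\gamma>0$. Along a further subsequence, every sufficiently small rational $\delta>0$ satisfies*

$$\|E_+C^\delta E_-\|_{HS}^2\leqslant(\gamma+o(1))\,m .$$

*Proof.* — Choose a rational $\rho\leqslant1/8$ with $t(2\rho)-t_*\leqslant\gamma/4$. Put $B=C^{\rho/2}$ and let $\delta\leqslant\rho/6$.

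For $|q|\leqslant\rho/10$, the Taylor polynomial of $e^{iLq\cdot x}$ of degree $j=\lfloor\rho L/3\rfloor$ has error at most $(3e/10)^{j+1}=o(1)$ on the sphere. Normalize it to have modulus at most 1, and apply Lemma 3.1 to it and to its conjugate. Uniformly in $q$,

$$U_qBU_q^*\leqslant C^\rho+o(1)I,\qquad U_q^*C^\delta U_q\leqslant B+o(1)I .$$

Hence $D_q=U_qBU_q^*-C^\delta$ satisfies

$$-o(1)I\leqslant D_q\leqslant C^\rho-C^\delta+o(1)I .$$

Since also $D_q\leqslant I$, we have $D_q^2\leqslant D_q+o(1)I$. By Lemma 4.3,

$$\|D_qE_-\|_{HS}^2\leqslant\operatorname{tr}\big(E_-(C^\rho-C^\delta)\big)+o(m)\leqslant m\big(\gamma/4+c\sqrt\delta+o(1)\big).$$

Therefore

$$\|E_+C^\delta E_-\|_{HS}^2\leqslant2\|E_+U_qBU_q^*E_-\|_{HS}^2+m\big(\gamma/2+c\sqrt\delta+o(1)\big).$$

Average over $|q|\leqslant\rho/10$. The operator $B$ does not depend on $\delta$, and (4.4) allows us to apply Proposition 3.3 to it. The claim follows. □

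### 4.5. Proof of Theorem 4.1

Choose $0<\varepsilon<t_*/2$ so small that the coefficient $c/\log(1/(2\varepsilon))$ in (4.6) is at most $t_*/12$. Put $\gamma=\varepsilon^2t_*/64$. Take the subsequence of Lemma 4.4 and a rational $\delta$ to which that lemma applies. We take $\delta$ small enough that (4.7) eventually gives $\operatorname{tr}(E_-C^\delta)\geqslant5t_*m/6$.

The operator $E_-C^\delta E_-$ has rank at most $m$ and norm at most 1. It therefore has at least $t_*m/3$ eigenvalues larger than $t_*/2$. By (4.6), the block diagonal operator $A=E_-C^\delta E_-+E_+C^\delta E_+$ satisfies

$$\mathfrak n(A,\varepsilon)\geqslant\operatorname{rank}E_++t_*m/4-o(m).$$

By Lemma 4.4, $\|EC^\delta E-A\|_{HS}^2\leqslant(2\gamma+o(1))m$. So this difference has at most $(8\gamma/\varepsilon^2+o(1))m$ eigenvalues of modulus at least $\varepsilon/2$. The min-max principle gives

$$\mathfrak n(EC^\delta E,\varepsilon/2)\geqslant\operatorname{rank}E_++t_*m/8-o(m).$$

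Since $t_*>0$, this contradicts (4.5). □

## 5. The case of the circle

Here $d=1$. We use the basis $z^k$, $k\in\mathbb Z$, on $|z|=1$, and write $\lambda_k=\lambda_{|k|}$.

### 5.1. Equispaced points

Let $F_N$ be the error of a regular $N$-gon.

**Proposition 5.1.** — *For every $N$, we have $F_N\leqslant2\,\mathrm{Err}^{trc}(N)$.*

*Proof.* — Equispaced data determine one sum of Fourier coefficients in each residue class $J$ modulo $N$. With $s_J=\sum_{k\in J}\lambda_k$, this gives the classical aliasing formula

$$F_N=\sum_J\Big(s_J-s_J^{-1}\sum_{k\in J}\lambda_k^2\Big).\tag{5.1}$$

Each term is at most $2(s_J-\max_J\lambda_k)$. The $N$ largest eigenvalues can be taken at $N$ consecutive frequencies, one in each class. Summing over $J$ proves the claim. □

### 5.2. Exact optimality

**Theorem 5.2.** — *There is an absolute constant $q_0>0$ with the following property. Let $N\geqslant2$, $n=\lceil N/2\rceil$ and $q\leqslant q_0$. Suppose that $\lambda_{\ell+1}\leqslant q\lambda_\ell$ for all $\ell\geqslant n-1$. Then the regular $N$-gons are the only optimal designs. If $N$ is odd, then $\Gamma(N)=2-O(q)$.*

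*Proof.* — For a design $X$, write

$$p(z)=\prod_{a\in X}(z-a)=p_0+z^N+g(z),\qquad g(z)=\sum_{0<k<N}p_kz^k .$$

Then $|p_0|=1$, and $\eta=\|g\|$ vanishes exactly when $X$ is a regular $N$-gon. All implied constants below are absolute.

*The case $\eta>2$.* Put $a=1$ if $N$ is odd and $a=2$ if $N$ is even. The function $f=z^{n-N}p$ vanishes on $X$, so

$$\mathrm{Err}(X)\geqslant\frac{\|f\|^2}{\|f\|_{1/\lambda}^2}\geqslant\frac{(2+\eta^2)\lambda_n}{a+q(2+\eta^2)}\geqslant\frac{6\lambda_n}{a+6q}.$$

Proposition 5.1 gives $F_N\leqslant(4/a+O(q))\lambda_n$, which is smaller when $q_0$ is small.

*The case $0<\eta\leqslant2$.* For $i\in\mathbb Z$, put $\ell_i=\max(|i|,|i+N|)\geqslant n$, and let $\sigma=\sum_i\lambda_{\ell_i}$. Define $B_0,B_1:\ell^2(\mathbb Z)\to L^2$ by their columns

$$\sqrt{\lambda_{\ell_i}}\,z^i(p_0+z^N)\qquad\text{and}\qquad\sqrt{\lambda_{\ell_i}}\,z^ig .$$

Then $\|B_0\|_{HS}^2=2\sigma$ and $\|B_1\|_{HS}^2=\eta^2\sigma$. Put $A_j=\Lambda^{-1/2}B_j$, where $\Lambda=\operatorname{diag}(\lambda_k)$.

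The entries of modulus 1 of $A_0$ form an operator with orthogonal columns of norm $1$ or $\sqrt2$, whose range has codimension $N$. The remaining entries form an operator of norm at most $\sqrt{2q}$. So, for small $q_0$, the operator $A_0$ is bounded below and its range has codimension $N$. The range of $B_0$ is therefore the whole subspace of the reproducing kernel Hilbert space that vanishes at the roots of $p_0+z^N$.

For $0<k<N$ we have $|i+k|\leqslant\ell_i-\min(k,N-k)$. Hence

$$\lambda_{\ell_i}/\lambda_{i+k}\leqslant\max\big(q^{\min(k,N-k)},\,q^{\ell_i-n+1}\big).$$

Split the entries of $A_1$ according to which term is larger. Bound the first part diagonal by diagonal, and the second in Hilbert–Schmidt norm. This gives $\|A_1\|=O(\eta\sqrt q)$.

For $0\leqslant t\leqslant1$, set

$$G_t=(A_0+tA_1)^*(A_0+tA_1),\qquad H_t=(B_0+tB_1)^*(B_0+tB_1),\qquad\Phi(t)=\operatorname{tr}(G_t^{-1}H_t).$$

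For small $q_0$, we have $I/4\leqslant G_t\leqslant4I$. The columns of $(B_0+B_1)G_1^{-1/2}$ are orthonormal for $\|\cdot\|_{1/\lambda}$ and vanish on $X$. Thus $\mathrm{Err}(X)\geqslant\Phi(1)$, while $\Phi(0)=F_N$.

The matrices $G_0$ and $H_0$ couple only indices congruent modulo $N$. Their derivatives at $t=0$ couple only non-congruent indices. Therefore $\Phi'(0)=0$.

The first two derivatives of $G_t^{-1}$ have norms $O(\eta\sqrt q)$ and $O(\eta^2q)$. The trace norms of $H_t$ and $H_t'$ are $O(\sigma)$ and $O(\eta\sigma)$. It follows that

$$\Phi''(t)=2\operatorname{tr}(G_t^{-1}B_1^*B_1)+O(\eta^2\sigma\sqrt q)\geqslant\eta^2\sigma\big(\tfrac12-O(\sqrt q)\big)>0 .$$

H	ence $\mathrm{Err}(X)>F_N$.

Finally, let $N$ be odd. The classes of $n$ and $-n$ each contribute at least $(2-O(q))\lambda_n$ to (5.1), and $\mathrm{Err}^{trc}(N)=(2+O(q))\lambda_n$. With Proposition 5.1, this gives $\Gamma(N)=2-O(q)$. □

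## 6. Examples of application

### 6.1. Regularly decreasing spectra

**Corollary 6.1.** — *Suppose that $b_{\ell+1}-b_\ell$ converges to some $\beta\geqslant0$. Then $\Gamma$ is bounded if and only if $d=1$ or $\beta>0$.*

*If $d\geqslant2$ and $\beta=0$, then $\Gamma(N_L)\to\infty$. If in addition $\inf b_\ell>0$, then $\Gamma(N)\to\infty$ along all integers.*

*Proof.* — The case $d=1$ is Proposition 5.1.

If $\beta>0$, then $\lambda_\ell/\lambda_{\ell+1}=1+O(1/\ell)$. Since $N_{2\ell+1}\geqslant2N_\ell$, it follows that $\mu_j\leqslant C\mu_{2j}$ for some $C$. So $\mathrm{Err}^{trc}(\lfloor N/2\rfloor)\leqslant C\,\mathrm{Err}^{trc}(N)$, and Proposition 2.1 bounds $\Gamma$.

If $\beta=0$, then (4.1) holds for every $\theta>0$ once $L$ is large, and Theorem 4.1 applies. If also $\inf b_\ell>0$, then $\mathrm{Err}^{trc}(N_L)\leqslant C\,\mathrm{Err}^{trc}(N_{L+1})$. Monotonicity gives $\Gamma(N)\geqslant\Gamma(N_{L+1})/C$ for $N_L\leqslant N\leqslant N_{L+1}$. □

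The case $\beta>0$ is polynomial decay with exponent $1/\beta$. It includes the Matérn spectra $\lambda_\ell=(a^2+\ell(\ell+d-1))^{-s}$, for which $\beta=1/(2s)$. For $d\geqslant2$, Theorem 4.1 shows that $\liminf_L\Gamma(N_L)$, although finite, tends to infinity with the smoothness $s$.

The case $\beta=0$ includes the heat and Poisson kernels, and every spectrum for which $\lambda_{\ell+1}/\lambda_\ell$ has a limit smaller than 1.

### 6.2. The squared exponential kernel

Restrict $\exp(-\|x-y\|^2/\sigma^2)$ to a sphere of radius $r$ and rescale to $\mathbb S^d$. The kernel becomes $\exp(\kappa(x\cdot y-1))$, with $\kappa=2r^2/\sigma^2$. By the Funk–Hecke formula, $\lambda_\ell$ is a constant multiple of the modified Bessel function $I_{\ell+(d-1)/2}(\kappa)$, which decreases strictly in $\ell$. Comparing the power series term by term gives

$$\lambda_{\ell+1}/\lambda_\ell\leqslant\kappa/(2\ell+d+1).$$

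Hence $b_\ell\to0$, and (1.1) follows from Corollary 6.1 and Theorem 5.2. The optimality of equispaced points stated in [5, Section 7.5.3] holds, with uniqueness up to rotation, for all $N\geqslant\kappa/q_0$.

### 6.3. Polynomial interpolation

**Corollary 6.2.** — *Let $d\geqslant2$. For each $L$, let $X_L$ be any design of $N_L$ points that is unisolvent for $\Pi_L$, and let $\mathcal I_L$ be its Lagrange interpolation operator. Then, summing over an orthonormal basis of harmonics of degree $L+1$,*

$$a_L=\frac1{n_{L+1}}\sum_Y\|\mathcal I_LY\|^2\longrightarrow\infty .$$

*Proof.* — Fix $R$, take $\theta$ from Theorem 4.1, and fix $L\geqslant1/\theta$. The spectrum $\lambda_\ell=\tau^\ell$ satisfies (4.1) for all small $\tau>0$. The conditional mean has error no larger than that of $\mathcal I_L$. So, as $\tau\to0$ with $X_L$ fixed,

$$R<\frac{\mathrm{Err}(X_L)}{\mathrm{Err}^{trc}(N_L)}\leqslant1+a_L+O(\tau).$$

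Thus $a_L\geqslant R-1$. □

*Remark 6.3.* — Suppose that $A\|f\|^2\leqslant\sum_{x\in X_L}\omega_x|f(x)|^2\leqslant B\|f\|^2$ on $\Pi_L$, with positive weights $\omega_x$. The addition formula gives $a_L\leqslant A^{-1}\sum\omega_x\leqslant B/A$. Corollary 6.2 therefore forces $B/A\to\infty$, as in [8]. It also shows that the instability already appears in mean square on the single degree $L+1$.

*Remark 6.4.* — Two questions remain open here. The proof of Theorem 4.1 uses compactness and gives no rate of growth for $\Gamma(N_L)$. Theorem 5.2 does not settle the optimality of equispaced points for $N<\kappa/q_0$, and in particular it does not cover the numerical example of [5].
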